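# Mini-Batch GNN Training: A Short Convergence Proof from a Convex Potential Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zheng, Su and Wu (2026) bound, in terms of the batch size and the fan-out size, the number of mini-batch iterations that a one-layer ReLU graph neural network (GNN) needs to reach mean squared error $\epsilon$. We give a short, self-contained proof of this theorem, with a better bound. It rests on two facts. 1) By rotational symmetry, the graph and the batch only rescale the step size of gradient descent on a single neuron. 2) One convex function of the weights contracts at every step of that descent. No Hessian estimate, Polyak–Łojasiewicz inequality, variance bound or warm-up phase is needed. We also derive their Wasserstein generalization bound in a few lines, under the conventions of its original proof, and show that the normalization in those conventions matters.

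## 1 Introduction

A GNN can be trained on the whole graph at once, or on batches of $b$ nodes that each keep at most $\beta$ neighbors. Liu et al. (2026) compare the two approaches through these parameters. Their Theorem 1, our main subject, says that mini-batch training of a one-layer ReLU GNN of width $h$ reaches mean squared error (MSE) at most $\epsilon$, with high probability, after

$$
T=O\!\left(n_{\rm train}\,h^2\,b^{5/2}\beta^{-1/2}\,\epsilon^{-1}\log(h^2/\epsilon)\right) \tag{1}
$$

iterations, provided that $\beta=O(b^{3/4})$.

**Existing Gaps.** The original argument follows Awasthi et al. (2021). It estimates three graph-dependent sums of dual activations, bounds the iterates and the Hessian, and analyzes a warm-up phase. It then proves a Polyak–Łojasiewicz (PL) inequality by cases and controls the variance of the stochastic gradient. This leaves a question: *how much of that machinery does the theorem need, and where does the graph enter?*

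**Challenges.** The loss is nonconvex, and its gradient is discontinuous at the origin. A neuron that starts almost opposite to its target passes close to the origin, where its distance to the target barely decreases. This is the reason for warm-up phases, and for rates that deteriorate with the initial angle.

**Contribution.**

▷ We prove (1) from one symmetry computation and one contraction lemma (Theorem 1 and Corollary 2). Adding a hinge term to the distance from the target gives a convex potential whose contraction rate does not depend on the initial angle.

▷ The proof covers every learning-rate schedule of the original and improves (1) by a factor $b^{1/2}\beta^{5/2}$. It also gives linear convergence at a rate that is sharp up to a constant (Remark 3.1).

▷ We prove the generalization bound of Liu et al. (their Theorem 3), under the conventions of their proof, without PAC-Bayesian analysis (Theorem 3).

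Their cross-entropy result (their Theorem 2) concerns a different model and is not treated here.

## 2 Preliminaries

**Graph.** The graph has $n=n_{\rm train}+n_{\rm test}$ nodes, maximal degree $d_{\max}$, and a feature matrix $X\in\mathbb R^{n\times r}$ with rows $x_i$. The batch size and the fan-out size are integers with $1\le b\le n_{\rm train}$ and $1\le\beta\le d_{\max}$. Node $i$ aggregates over a set $S_i$ made of itself and its sampled neighbors. Its row of the normalized adjacency matrix is

$$
(\tilde a_i)_k=\frac{\mathbf 1\{k\in S_i\}}{\sqrt{|S_i|\,(1+d^{\rm out}_k)}}, \tag{2}
$$

where $d_k^{\rm out}$ is the out-degree of $k$ in the graph being used. In particular, $0<\|\tilde a_i\|\le1$. Superscripts "mini" and "full" distinguish sampled from unsampled rows.

**GNN model.** The weights $W\in\mathbb R^{h\times r}$ have rows $w_j$, and $h\ge2$ is the number of classes. A node with row $a$ outputs $\sigma(aXW^\top)$, where $\sigma(x)=\sqrt2\max\{x,0\}$. Its target is $\sigma(aXW^{*\top})$ for a ground truth $W^*$ with rows $w_j^*$. This is the model analyzed in Appendices B, C and M.2 of Liu et al.

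The rows of $W_0$ are independent $N(0,\kappa^2I_r)$ vectors. As in the original proof, constants in $O(\cdot)$ may depend on $\kappa\sqrt r$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

## 3 Optimization Dynamic

We first describe the algorithm (Sec. 3.1) and then state the convergence results (Sec. 3.2).

### 3.1 Optimization Setup

**Optimization algorithms.** As in Appendix C of Liu et al., both the risk and its gradients are taken in expectation over the features:

$$
l(W,a)=\tfrac12\,\mathbb E_X\big\|\sigma(aXW^\top)-\sigma(aXW^{*\top})\big\|^2,
\qquad
L_{\rm train}(W)=\frac1{n_{\rm train}}\sum_{i\in{\rm train}}l(W,\tilde a^{\rm mini}_i).
$$

At step $t$, a fresh uniform batch $B_t$ of $b$ training nodes is drawn, and

$$
W_{t+1}=W_t-\frac{\eta_t}{b}\sum_{i\in B_t}\nabla_W\, l(W_t,\tilde a_i^{\rm mini}).
$$

For a constant $C>0$, their proof takes learning rates

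$$
\frac{C\beta^3}{\pi n_{\rm train}b^2}\le\eta_t\le\frac{b}{6\pi\beta\, n_{\rm train}}. \tag{3}
$$

Their hypothesis $\beta=O(b^{3/4})$ ensures that this interval is nonempty.

**Handling the batch size and the fan-out size.** Put $\nu=\mathbb E X_{11}^2$, which equals $1$ for standard Gaussian features. The graph will enter only through

$$
\Gamma_t=\frac{\nu}{b}\sum_{i\in B_t}\|\tilde a_i^{\rm mini}\|^2,
\qquad
\Gamma=\mathbb E\,\Gamma_t=\frac{\nu}{n_{\rm train}}\sum_{i\in{\rm train}}\|\tilde a_i^{\rm mini}\|^2 .
$$

The $\Gamma_t$ are i.i.d. and lie in $(0,1]$. Neighbors may also be redrawn, and degrees recounted, in every batch. In that case $L_{\rm train}$ denotes the mean batch loss, $\Gamma=\mathbb E\,\Gamma_t$, and the proof is unchanged.

### 3.2 Convergence Results

We assume Gaussian features and ground-truth rows of unit norm (Assumptions A.1 and A.2). The proofs are in Appendices A and B.

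**Theorem 1** (Convergence with MSE). *Let Assumptions A.1 and A.2 hold, let $\epsilon,\zeta\in(0,1)$, and suppose that $0<\eta\le\eta_t\le1$ for all $t$. Put $M=8h+4\kappa^2hr+8\kappa^2\log(3/\zeta)$. If*

$$
T\ \ge\ \frac3\eta\,\min\Big\{\frac1\Gamma,\frac M\epsilon\Big\}\,\log\frac{39h^3M}{\zeta^4\epsilon},
$$

*then $L_{\rm train}(W_T)\le\epsilon$ with probability at least $1-\zeta$.*

**Corollary 2** (Theorem 1 of Liu et al.). *Let Assumptions A.1 and A.2 hold, and fix any constant $\lambda>0$. For all learning rates satisfying (3) and all $\epsilon\in(0,1)$, we have $L_{\rm train}(W_T)\le\epsilon$ with probability at least $1-e^{-\lambda h}$ whenever $T$ exceeds a threshold of size*

$$
O\!\left(n_{\rm train}\,h^2\,b^{2}\beta^{-3}\,\epsilon^{-1}\log(h^2/\epsilon)\right).
$$

*In particular, the number of iterations in (1) suffices.*

Taking $b=n_{\rm train}$ and $\beta=d_{\max}$ gives their full-graph Theorem B.4.

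*Remark 3.1.* For a constant learning rate $\eta\le1/2$, the number of iterations needed is of exact order $(\eta\Gamma)^{-1}\log(1/\epsilon)$ as $\epsilon\to0$. The lower bound is proved in Appendix D.

*Remark 3.2.* Assumption A.1 includes $r\ge2$, which the original leaves unstated. It is necessary: for $r=1$ and learning rates (3), the loss stays at least $\Gamma/2$ with probability $1-2^{-h}$ (Appendix D).

**Answering our research question.** Symmetry and convexity suffice. In this model, $b$ and $\beta$ act on the trajectory only through the effective step sizes $\eta_t\Gamma_t$. The exponents in (1) therefore reflect the choice of learning rates and the slack in the estimates.

## 4 Generalization of Mini-batch Training

We fix the conventions in Sec. 4.1 and state the bound in Sec. 4.2.

### 4.1 Problem Setup

Now $X$ is fixed. Training nodes $i$ and test nodes $j$ carry nonnegative weights $\rho_{\rm train}(i)$ and $\rho_{\rm test}(j)$ of equal total mass. For a distribution $\mathcal Q$ of trained weights, we use the expression for the test risk from Appendix M.2 of Liu et al.:

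$$
L_{\rm test}(\mathcal Q)=\frac1{n_{\rm test}}\sum_j\rho_{\rm test}(j)\,\mathbb E_{W\sim\mathcal Q}\,l_j(W),
\qquad
l_j(W)=\tfrac12\big\|\sigma(\tilde a_j^{\rm full}XW^\top)-\sigma(\tilde a_j^{\rm full}XW^{*\top})\big\|^2. \tag{4}
$$

The empirical training MSE averaged over $\mathcal Q$ is written $\hat L_{\rm train}(\mathcal Q)$. We use only that it is nonnegative.

**Definition 1** (Liu et al.). Let $n_{\min}=\min\{n_{\rm train},n_{\rm test}\}$ and

$$
\delta^{\rm full}_{ij}=\|\tilde a_j^{\rm full}-\tilde a_i^{\rm full}\|^2+2\|\tilde a_j^{\rm full}\|^2,
\qquad
\delta_i=\|\tilde a_i^{\rm full}-\tilde a_i^{\rm mini}\|^2 .
$$

The distance between the training and test sets is

$$
\Delta(\beta,b)=\frac{C_\delta h^2}{n_{\min}}\,\min_\omega\sum_{i,j}\omega_{ij}\big(\delta_{ij}^{\rm full}+\delta_i\big),
$$

where $\omega\ge0$ ranges over the couplings of $\rho_{\rm train}$ and $\rho_{\rm test}$. Its value in full-graph training is $\Delta^{\rm full}$.

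As in the original proof, values of $b$ and $\beta$ are compared along nested samples. Raising $b$ adds nodes to the batch containing $i$, and raising $\beta$ adds sampled neighbors. Out-degrees count edges into the batch, which is the whole training set in full-graph training.

### 4.2 Generalization Result

We assume bounded features and weights (Assumption C.1). The proof is in Appendix C.

**Theorem 3** (Generalization with MSE). *Let Assumption C.1 hold, and take the original constant $C_\delta=C_F(C_w+1)$. Then:*

1. *Deterministically, $L_{\rm test}(\mathcal Q)-\hat L_{\rm train}(\mathcal Q)\le\Delta(\beta,b)/h$. Hence the gap is $O(1/n_{\rm train}+\Delta(\beta,b))$.*
2. *For every coupling $\omega$, we have $\Delta(\beta,b)=\Delta^{\rm full}+\frac{C_\delta h^2}{n_{\min}}\sum_{i,j}\omega_{ij}\delta_i$.*
3. *Each $\delta_i$, and hence $\Delta(\beta,b)$, is non-increasing in $b$.*
4. *Each $\delta_i$ has an explicit upper bound that is non-increasing in $\beta$ and vanishes in full-graph training. However, $\delta_i$ itself can increase with $\beta$.*

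Parts 2 and 4 are our precise versions of the informal proportionality and trend clauses in the original statement.

*Remark 4.1.* Part 1 holds because the term $2\|\tilde a_j^{\rm full}\|^2$ in the cost already dominates the test loss. It is important that the same weights appear in (4) and in Definition 1. If the risk is a plain average while the marginals are probability vectors, the bound $O(1/n_{\rm train}+\Delta)$ is false (Appendix D). For uniform marginals, part 1 then gives $n_{\rm test}\Delta/h$ instead.

## 5 Related Work

The theorems reproved here are due to Liu et al. (2026). Their PL approach comes from Awasthi et al. (2021), and it already uses the fact that each row of $W$ moves in a plane. Linear rates for other one-hidden-layer GNN models were obtained by Zhang et al. (2020) with tensor initialization, and by Li et al. (2020) with approximate gradients.

The closest techniques come from work on a single neuron. The gradient in Lemma A.3 is classical (Cho and Saul, 2009; Tian, 2017; Brutzkus and Globerson, 2017); we only leave it in integral form. Soltanolkotabi (2017) contracts the distance to the target from initialization at the origin. Control of the angle to the target appears in Brutzkus and Globerson (2017) and Yehudai and Shamir (2020), and our invariant sector is a form of that idea.

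Yehudai and Shamir treat random initialization and spherically symmetric inputs. They combine angle monotonicity with a gradient correlation inequality, valid for $\|w\|\le2$, whose constant is of order $\gamma^3$ at angle $\pi-\gamma$. Using that inequality here would multiply the iteration count by $\gamma^{-3}$. For $r=2$, the worst of $h$ rows has $\gamma$ of order $1/h$. Our hinge potential moves this factor inside the logarithm and allows any initial norm and any step size up to $1$. We have not seen this potential elsewhere.

For generalization, the PAC-Bayesian route of Liu et al. follows Ma et al. (2021). Park et al. (2026) give other optimal-transport bounds for transductive GNNs.

## 6 Conclusion

Under Gaussian features and MSE, mini-batch training of a one-layer GNN is single-neuron gradient descent with random step sizes. One convex potential proves that it converges, and recovers the bound of Liu et al. with better exponents. The reduction relies on rotational symmetry and on a single layer, so it does not extend directly to deeper networks or anisotropic features.

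## A Proof of the Convergence Theorem with MSE

The proof has three steps: reducing to one neuron (Lemma A.3), contracting a potential (Lemma A.4), and counting iterations. The two lemmas are proved in Appendix B.

### A.1 Assumptions

**Assumption A.1.** The rows of $X$ are i.i.d. $N(0,I_r)$ with $r\ge2$. This law may be conditioned on $\|X\|^2\le C_x$.

**Assumption A.2.** $\|w_j^*\|=1$ for every $j$.

These correspond to Assumptions B.1 and B.2 of Liu et al. They list the norm bound but compute with the unconditioned law, so we cover both readings.

In both cases $0<\nu\le1$. Indeed, for a Gaussian matrix, $\|X\|_F$ is independent of $X/\|X\|_F$. Given this direction, the conditioning truncates $\|X\|_F$ from above. So it can only lower $\mathbb E\|X\|_F^2=nr\nu$.

### A.2 Expressions for loss and gradients

Let $z=x_1/\sqrt\nu$. This vector is rotation invariant and has identity covariance. For a unit vector $u$, put

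$$
F_u(w)=\tfrac12\,\mathbb E\big(\sigma(\langle z,w\rangle)-\sigma(\langle z,u\rangle)\big)^2 .
$$

Since $\sigma$ is $\sqrt2$-Lipschitz, $F_u(w)\le\|w-u\|^2$.

**Lemma A.3.** *We have $l(W,a)=\nu\|a\|^2\sum_jF_{w_j^*}(w_j)$. Moreover, let $w\ne0$, and take orthonormal coordinates on a plane in which $u=(1,0)$ and $w=\|w\|(\cos\theta,\sin\theta)$ with $\theta\in[0,\pi]$. Then $\nabla F_u(w)$ lies in this plane and equals $w-g(\theta)$, where*

$$
g(\theta)=\frac2\pi\int_\theta^\pi\sin\tau\,(\sin\tau,\,-\cos\tau)\,d\tau. \tag{5}
$$

Consequently,

$$
w_{j,t+1}=w_{j,t}-\eta_t\Gamma_t\,\nabla F_{w_j^*}(w_{j,t}),
\qquad
L_{\rm train}(W)\le\Gamma\sum_j\|w_j-w_j^*\|^2. \tag{6}
$$

### A.3 Proof of Theorem 1 and Corollary 2

**Lemma A.4.** *Let $0<\gamma\le1$, and let $w_0\neq0$ make an angle of at most $\pi-\gamma$ with $u$. If $w_{t+1}=w_t-s_t\nabla F_u(w_t)$ with $s_t\in[0,1]$, then no iterate is zero, and*

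$$
\|w_T-u\|\le(\|w_0\|+2)\,\min\Big\{1,\ 13\gamma^{-3}\prod_{t<T}(1-s_t/3)\Big\}.
$$

**Proof of Theorem 1.** Put $\gamma=\zeta/h$. Each of the following three events fails with probability at most $\zeta/3$.

*(i) Every $w_{j,0}$ makes an angle of at most $\pi-\gamma$ with $w_j^*$.* If $w_{j,0}$ is within angle $\gamma$ of $-w_j^*$, then so is its projection onto a fixed plane containing $w_j^*$. The direction of that projection is uniform, so this has probability at most $\gamma/\pi$. Sum over the $h$ rows.

*(ii) $\sum_j(\|w_{j,0}\|+2)^2\le M$.* The sum is at most $8h+2\|W_0\|_F^2$. Also $\mathbb E\exp(\|W_0\|_F^2/(4\kappa^2))=2^{hr/2}\le e^{hr/2}$. By Markov's inequality, $\|W_0\|_F^2$ exceeds $2\kappa^2hr+4\kappa^2\log(3/\zeta)$ with probability at most $\zeta/3$.

*(iii) $\prod_{t<T}(1-\eta\Gamma_t/3)\le(3/\zeta)\,e^{-\eta\Gamma T/3}$.* By independence, the product has mean $(1-\eta\Gamma/3)^T\le e^{-\eta\Gamma T/3}$. Apply Markov's inequality.

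Suppose that all three events hold. Apply Lemma A.4 to each row, with $s_t=\eta_t\Gamma_t\in[\eta\Gamma_t,1]$. By (6) and the inequality $\min\{1,x\}^2\le\min\{1,x\}$ for $x\ge0$,

$$
L_{\rm train}(W_T)\le\Gamma M\,\min\big\{1,\ 39h^3\zeta^{-4}e^{-\eta\Gamma T/3}\big\}.
$$

If $\Gamma M\le\epsilon$, we are done. Otherwise $\min\{1/\Gamma,M/\epsilon\}=1/\Gamma$, and the hypothesis on $T$ makes the right side at most $\Gamma\epsilon\le\epsilon$. ∎

**Proof of Corollary 2.** The rates (3) are at most $1$, and we may take $1/\eta=\pi n_{\rm train}b^2/(C\beta^3)$. With $\zeta=e^{-\lambda h}$ we have $M=O(h)$. The logarithm in Theorem 1 is $O(h+\log(1/\epsilon))$, which is $O(h\log(h^2/\epsilon))$ because $h\ge2$. Bounding the minimum by $M/\epsilon$ gives the stated threshold. Finally, $b^2\beta^{-3}\le b^{5/2}\beta^{-1/2}$. ∎

## B Proof of the Lemmas of the Convergence Theorem

### B.1 Proof of Lemma A.3

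The law of $X$ is invariant under multiplication by orthogonal matrices on either side. Hence $aX$ has the law of $\|a\|x_1=\sqrt\nu\,\|a\|z$. The formula for $l$ follows from the positive homogeneity of $\sigma$.

For $w\ne0$ we have $\langle z,w\rangle\ne0$ almost surely, so dominated convergence gives

$$
\nabla F_u(w)=2\,\mathbb E\big[\mathbf 1\{\langle z,w\rangle>0\}\langle z,w\rangle z\big]
-2\,\mathbb E\big[\mathbf 1\{\langle z,w\rangle>0,\ \langle z,u\rangle>0\}\langle z,u\rangle z\big].
$$

By the symmetry $z\mapsto-z$, the first term equals $\mathbb E[\langle z,w\rangle z]=w$. By reflection in the plane, the second term lies in the plane.

Write the projection of $z$ onto the plane as $R(\sin\tau,-\cos\tau)$. Here $\tau$ is uniform on $[0,2\pi)$ and independent of $R\geq 0$, and $\mathbb ER^2=2$. Then $\langle z,u\rangle=R\sin\tau$ and $\langle z,w\rangle=R\|w\|\sin(\tau-\theta)$. Both are positive exactly when $\theta<\tau<\pi$. So the subtracted term is (5). ∎

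### B.2 Proof of Lemma A.4

Use the coordinates of Lemma A.3 for $u$ and $w_0$. Let $K$ be the set of nonzero points of this plane with polar angle in $[0,\pi-\gamma]$. It is convex and contains $w_0$.

For $\theta\in[0,\pi-\gamma]$, the second coordinate of $g(\theta)$ is $\sin^2\theta/\pi\ge0$. Its first coordinate is at least

$$
\frac2\pi\int_0^\gamma\sin^2\tau\,d\tau\ \ge\ \frac2\pi\int_0^\gamma\Big(\frac{2\tau}\pi\Big)^2d\tau\ \ge\ \frac{\gamma^3}{12}=:c .
$$

Thus $g(\theta)\in K$. If $w_t\in K$ has angle $\theta_t$, the update is the convex combination

$$
w_{t+1}=(1-s_t)\,w_t+s_t\,g(\theta_t), \tag{7}
$$

so all iterates stay in $K$.

Define the convex potential

$$
V(w)=\|w-u\|+\max\{0,\ 1-\langle w,u\rangle/c\}.
$$

Every $w\in K$ with angle $\theta$ satisfies $V(w)\ge1-\cos\theta$. If $\theta\le\pi/2$, this holds because $\|w-u\|\ge\sin\theta\ge1-\cos\theta$. If $\theta>\pi/2$, it holds because both terms of $V$ are at least $1$.

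The hinge term vanishes at $g(\theta)$. Also $u=g(0)$, and the integrand in (5) has norm $\sin\tau$. Therefore

$$
V(g(\theta))=\|g(\theta)-g(0)\|\le\frac2\pi\int_0^\theta\sin\tau\,d\tau=\frac2\pi(1-\cos\theta)\le\frac23V(w). \tag{8}
$$

By (7), (8) and convexity,

$$
V(w_{t+1})\le(1-s_t/3)\,V(w_t).
$$

We have $\|w_T-u\|\le V(w_T)$ and $V(w_0)\le\|w_0\|+2+\|w_0\|/c\le13\gamma^{-3}(\|w_0\|+2)$. This proves the bound with the product.

By (8), $\|g(\theta)-u\|\le4/\pi<2$. So (7) also keeps the iterates in the ball of radius $\|w_0\|+2$ about $u$, which proves the other bound. ∎

## C Proof of the Generalization Theorem

### C.1 Assumptions

**Assumption C.1.** $\|X\|_F^2\le C_F$. For every row $k$, $\mathbb E_{\mathcal Q}\|w_k\|^2\le C_w$ and $\|w_k^*\|=1$.

These are Assumptions G.1 and G.2 of Liu et al., with the latter required only on average, together with the unit ground-truth rows used in their proof.

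### C.2 Proof of Theorem 3

*Part 1.* Since $\sigma$ is $\sqrt2$-Lipschitz, for every training node $i$ and test node $j$,

$$
\mathbb E_{\mathcal Q}\,l_j(W)\le C_F\|\tilde a_j^{\rm full}\|^2\,\mathbb E_{\mathcal Q}\|W-W^*\|_F^2
\le2hC_\delta\|\tilde a_j^{\rm full}\|^2\le hC_\delta\big(\delta^{\rm full}_{ij}+\delta_i\big).
$$

Multiply by $\omega_{ij}/n_{\rm test}$ for an optimal coupling $\omega$, and sum over $i$ and $j$. As $n_{\rm test}\ge n_{\min}$, this gives $L_{\rm test}(\mathcal Q)\le\Delta/h$. Now use $\hat L_{\rm train}\ge0$.

*Part 2.* The sum $\sum_{i,j}\omega_{ij}\delta_i=\sum_i\rho_{\rm train}(i)\delta_i$ is the same for all couplings. It can therefore be taken out of the minimum.

*Part 3.* Let $N_i\supseteq S_i$ consist of $i$ and all its neighbors. Let $q_k$ and $\bar q_k$ be the values of $(1+d_k^{\rm out})^{-1/2}$ in the batch and in full-graph training. Then $\bar q_k\le q_k\le1$, and $q_k$ is non-increasing in both $b$ and $\beta$.

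Raising $b$ leaves the entries of $\tilde a_i^{\rm mini}$ outside $S_i$ at zero. An entry $q_k/\sqrt{|S_i|}$ inside $S_i$ can only decrease, and it stays at least the full-graph entry $\bar q_k/\sqrt{|N_i|}$. So $\delta_i$ cannot increase. By part 2, neither can $\Delta$.

*Part 4.* Apply the triangle inequality through the vector with entries $\mathbf 1\{k\in S_i\}\,\bar q_k/\sqrt{|S_i|}$. Since $\bar q_k\le1$,

$$
\sqrt{\delta_i}\le\max_{k\in N_i}(q_k-\bar q_k)+\Big\|\frac{\mathbf 1_{S_i}}{\sqrt{|S_i|}}-\frac{\mathbf 1_{N_i}}{\sqrt{|N_i|}}\Big\|
=\max_{k\in N_i}(q_k-\bar q_k)+\sqrt{2-2\sqrt{|S_i|/|N_i|}} .
$$

Both terms are non-increasing in $\beta$, and both vanish in full-graph training.

To see that $\delta_i$ can increase, take the batch $\{i\}$. Let $i$ have exactly two neighbors, both test nodes: a leaf, and a node with $m$ training neighbors. On these three nodes the rows are as follows.

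- Full graph: $3^{-1/2}\,(1,\ 2^{-1/2},\ (m+1)^{-1/2})$.
- $\beta=1$, with the leaf sampled: $2^{-1/2}\,(1,\ 2^{-1/2},\ 0)$.
- $\beta=2$: $3^{-1/2}\,(1,\ 2^{-1/2},\ 2^{-1/2})$.

As $m\to\infty$, $\delta_i$ tends to $\frac32(2^{-1/2}-3^{-1/2})^2<0.03$ for $\beta=1$, and to $1/6$ for $\beta=2$. ∎

## D Proofs of the Remarks

Nothing above depends on this appendix.

**Remark 3.1.** The odd part of $\sigma(x)$ is $x/\sqrt2$, and odd and even functions of $z$ are orthogonal. Hence $F_u(w)\ge\frac14\|w-u\|^2$.

The second coordinate of $g$ is nonnegative. By (7), each step therefore retains at least a fraction $1-\eta\Gamma_t\ge e^{-2\eta\Gamma_t}$ of the component of $w_t$ orthogonal to $u$. By Markov's inequality, $\sum_{t<T}\Gamma_t\le2\Gamma T$ with probability at least $1/2$. On that event,

$$
L_{\rm train}(W_T)\ge\frac\Gamma4\,e^{-8\eta\Gamma T}\sum_j\big(\|w_{j,0}\|^2-\langle w_{j,0},w_j^*\rangle^2\big).
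$$

The sum is almost surely positive and does not depend on $\epsilon$. This gives the lower bound, and Theorem 1 gives the matching upper bound.

**Remark 3.2.** Let $r=1$ and $wu<0$. The two neurons are never active together, so $F_u(w)=(w^2+1)/2$. A step multiplies $w$ by $1-\eta_t\Gamma_t>0$ and preserves its sign. One such row keeps $L_{\rm train}\ge\Gamma/2$ forever, and one exists at initialization with probability $1-2^{-h}$.

**Remark 4.1.** Take $m+1$ disjoint cliques of size $m$, and use full-graph training. One clique is the test set, so $n_{\rm test}=m$ and $n_{\rm train}=m^2$. Let every ground-truth row equal a unit vector $u$. Give each training node the feature $0$ and each test node the feature $u/\sqrt m$, so that $\|X\|_F=1$.

The training loss vanishes identically, so $W$ remains at $W_0$. Let $\mathcal Q$ be its law. The plain average of the test losses is

$$
\frac1m\sum_{k=1}^h\mathbb E\big(\max\{\langle w_{k,0},u\rangle,0\}-1\big)^2=\Theta(1/m).
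$$

Every adjacency row has $m$ entries equal to $1/m$, so $\delta_{ij}^{\rm full}=4/m$ and $\delta_i=0$. With probability vectors as marginals, $\Delta=4C_\delta h^2/m^2$. For fixed $h$, the gap is thus of order $1/m$, while $1/n_{\rm train}+\Delta=O(1/m^2)$. ∎
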